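# THE NUMBER OF TERMS IN THE KARLIN–JOHNSON FORMULA

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper treats the Bayes problem of maximizing the expected number of successes in $n$ trials on two machines. Machine II has a known probability of success $\sigma$, and machine I has an unknown probability $\rho$ with prior distribution $F$. It is optimal to begin with machine I exactly when $\sigma$ does not exceed a break-even value $K_n(F)$.

The main theorem of Karlin and Johnson [1, Theorem 2], published in [2], gives $K_n(F)$ as the largest of a family of ratios of linear forms in the moments of $F$. There is one ratio for each "staircase" stopping rule, and there are $2^{n-2}$ such rules. They asserted that the formula cannot be simplified, verifying this for $n=3$, and proposed a one-term approximation without an error bound.

We ask how many terms are really needed. Let $N(n,\epsilon)$ be the least number of stopping rules, chosen before $F$ is known, whose largest ratio is within $\epsilon$ of $K_n(F)$ for every $F$.

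In §2 we prove that $N(n,0)=2^{n-2}$ for $n\ge2$, which establishes their assertion. In §3 we show that, once an error $0<\epsilon\le\frac12$ is allowed, the number of terms need not grow with $n$ at all. A single list of at most
$$\exp\big(C\log^3(1/\epsilon)\big)$$
staircases gives $K_n(F)$ within $\epsilon$ for all $n$ and all $F$. The same bound holds for any nonincreasing summable discount sequence, with a list of rules depending on the sequence. In §4 we prove that the exponent has the right order:
$$\log N(n,\epsilon)\asymp\log^3(1/\epsilon)\qquad\text{for small }\epsilon\text{ and all }n\ge1/\epsilon .$$

The ratio formula was extended to regular discount sequences by Berry and Fristedt [3], and under geometric discounting it is the index of Gittins [4]. Niño-Mora [5] gave an efficient algorithm for the finite-horizon index, and Burnetas and Katehakis [6] described the optimal strategy for long horizons. These results take the prior as given. Ours concern the number of rules that serve all priors at once, not the time needed to compute $K_n(F)$ for one prior. I know of no earlier bounds on this number beyond those in [1, 2].

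Several ideas are borrowed. Finite, nearly complete classes of procedures go back to Wolfowitz [7]. In §3 we count analytic functions by rounding their coefficients, following Kolmogorov and Tikhomirov [8]. The order $\log^3(1/\epsilon)$ also occurs in the metric entropy of Laplace transforms, found by Gao, Li and Wellner [9]. The products in §4 are of the kind used by Newman [10]. The construction in §2 is in the spirit of Boas's observation [11] that sequences of sufficiently rapid growth are moment sequences.

## §1. The Formulation of the Problem

A *history* is a finite sequence of outcomes on machine I. Its *state* $(s,f)$ records the numbers of successes and failures. A *rule* labels each history "continue" or "stop", and labels the empty history "continue". We write $\tau$ both for a rule and for the number of trials, possibly infinite, that it makes. Put
$$T_\tau(\rho)=E_\rho\min(\tau,n),\qquad R_\tau(F)=\frac{\int\rho\,T_\tau(\rho)\,dF}{\int T_\tau(\rho)\,dF}. \tag{1}$$

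An optimal strategy need never return to machine I after using machine II [1, Lemma 4]. Using machine I according to $\tau$ gains $\int(\rho-\sigma)T_\tau\,dF$ over using machine II throughout. Hence
$$K_n(F)=\max_\tau R_\tau(F).$$
Thus $N(n,\epsilon)$ is the least size of a list $\mathcal L$ of rules with $\max_{\tau\in\mathcal L}R_\tau(F)\ge K_n(F)-\epsilon$ for all $F$. Multiplying $F$ by a constant does not change the ratios, so in §§2 and 4 we use unnormalized priors.

A *staircase* is a set $S$ of states that contains $(0,0)$, does not contain $(0,1)$, and is closed under adding a success and under removing a failure. Equivalently,
$$S=\{(s,f):s\ge b_{s+f}\},\qquad b_0=0,\quad b_1=1,\quad b_{t+1}-b_t\in\{0,1\}.$$
The corresponding rule continues exactly on $S$. It reaches every state of $S$ along the history in which the successes come first. So for $n\ge2$ there are exactly $2^{n-2}$ staircase rules that differ within $n$ trials. In the notation of [1], the least $s$ with $(s,f)\in S$ is $k_1+\dots+k_f$, where $k_2,k_3,\dots$ may vanish, and $R_\tau=J/J'$.

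Fix $F$ and $0<\sigma<1$. For $s+f<n$ define
$$g(s,f)=\int(\rho-\sigma)\rho^s(1-\rho)^f\,dF,$$
$$W(s,f)=\max_{1\le\tau\le n-s-f}\int(\rho-\sigma)\rho^s(1-\rho)^f\,E_\rho\tau\,dF,$$
and put $W=0$ when $s+f=n$. Write $W^\pm=\max(\pm W,0)$. Conditioning on the next trial gives
$$W(s,f)=g(s,f)+W^+(s+1,f)+W^+(s,f+1). \tag{2}$$
Also, $K_n(F)=\sigma$ if and only if $W(0,0)=0$.

At a nonempty history of length less than $n$, we say that a rule incurs the *loss* $W^+$ if it stops and the loss $W^-$ if it continues.

**Lemma 1.** *For every rule, $\int(\rho-\sigma)T_\tau\,dF$ equals $W(0,0)$ minus the sum of the losses at the histories that the rule reaches.*

**Proof:** The integral is the sum of $g$ over the reached histories of length less than $n$ at which the rule continues. Substitute for $g$ from (2). Each reached nonempty history then contributes $W-W^+=-W^-$ if the rule continues there, and $-W^+$ if it stops. ∎

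The next lemma is the theorem of Karlin and Johnson. We include a proof for completeness.

**Lemma 2.** *For every $F$, some staircase attains $K_n(F)$.*

**Proof:** If $F$ is a point mass, all rules attain it. Otherwise $\sigma=K_n(F)$ lies in $(0,1)$, and $W(0,0)=0$. Let $s+f\le n-2$. The inequalities
$$(\rho-\sigma)(1-\rho)\le(1-\sigma)(\rho-\sigma),\qquad \sigma(\rho-\sigma)\le\rho(\rho-\sigma)$$
give
$$W(s,f+1)\le(1-\sigma)W(s,f),\qquad \sigma W(s,f+1)\le(1-\sigma)W(s+1,f),$$
and $\sigma g(s,f)\le g(s+1,f)\le W(s+1,f)$.

If $W(s+1,f)\le0$, it follows that $W(s,f+1)\le0$, and hence $W(s,f)=g(s,f)\le W(s+1,f)/\sigma$. So adding a success preserves each of the conditions $W>0$ and $W\ge0$. Removing a failure preserves $W>0$. In particular $W(s,0)\ge0$ and $W(0,1)\le0$.

The states with $s+f<n$ at which $W>0$ or $f=0$ therefore form the initial part of a staircase. Its rule incurs no loss. ∎

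## §2. The Case of No Error

We show that any staircase can be forced by a prior with atoms near $0$ and $1$.

**Lemma 3.** *Given a staircase $S$ and a horizon $n$, there are strictly decreasing convex sequences $(\alpha_f)$ and $(\beta_s)$ such that, for $s+f<n$,*
$$\alpha_f>\beta_s\ \text{ on } S,\qquad \alpha_f<\beta_s\ \text{ off } S.$$

**Proof:** Alter $S$ beyond level $n$ so that the increments of $b_t$ alternate. Then
$$c_f=\min\{s:(s,f)\in S\},\qquad d_s=\min\{f:(s,f)\notin S\}$$
are finite and nondecreasing. Put $\alpha_f=2^{-f-c_f}$ and $\beta_s=2^{-s-d_s}$. Each sequence is positive and at least halves at every step, so it is convex. On $S$ we have $c_f\le s$ and $f<d_s$. Off $S$ we have $c_f>s$ and $f\ge d_s$. The inequalities follow. ∎

**Theorem 1.** *Let $n\ge2$ and $0<\sigma<1$. For each staircase there is a finitely supported prior $F$ with $K_n(F)=\sigma$ such that every rule attaining $K_n(F)$ agrees with that staircase within $n$ trials. Consequently*
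$$N(n,0)=2^{n-2}.$$

**Proof:** Let $M$ be large. For $0\le i<n$, place mass $M^{\alpha_i+i(\alpha_i-\alpha_{i+1})}$ at the point $1-M^{-(\alpha_i-\alpha_{i+1})}$. As $M\to\infty$, this atom contributes to $g(s,f)$ an amount asymptotic to
$$(1-\sigma)\,M^{\alpha_i-(f-i)(\alpha_i-\alpha_{i+1})}.$$
By convexity the exponent is at most $\alpha_f$, with equality when $i=f$. The total contribution $g_+(s,f)$ of these atoms is therefore of exact order $M^{\alpha_f}$.

Similarly, place mass $M^{\beta_i+i(\beta_i-\beta_{i+1})}$ at $M^{-(\beta_i-\beta_{i+1})}$ for $0\le i<n$. These atoms contribute $-g_-(s,f)$, where $g_-$ is of exact order $M^{\beta_s}$.

Since $1\le E_\rho\tau\le n$, we have
$$g_+-g_-\le W\le n\,g_+-g_-.$$
By Lemma 3, for large $M$ we have $W>0$ on $S$ and $W<0$ off $S$, at all states with $s+f<n$.

Now add an atom at $\rho=0$. As its mass increases, $W(0,0)$ decreases continuously to $-\infty$, so we may choose the mass to make $W(0,0)=0$. The only other states affected are $(0,f)$ with $f\ge1$. These lie off $S$, and $W$ only decreases there.

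Thus $K_n(F)=\sigma$. A rule that departs from $S$ incurs a positive loss, so by Lemma 1 its ratio is less than $\sigma$. Together with Lemma 2, this gives the value of $N(n,0)$. ∎

For example, $K_4(F)$ is the largest of the four ratios (1) with
$$T=1+\rho+\rho^2+\rho^3,\quad 1+\rho+2\rho^2,\quad 1+2\rho+2\rho^2-\rho^3,\quad 1+3\rho,$$
and none can be omitted.

Nor can the formula be shortened by using other analytic expressions. Suppose $K_n$ is the maximum of finitely many real-analytic functions on the interior of the space of the first $n$ moments. By Theorem 1 and continuity, each staircase ratio equals $K_n$ on a nonempty open set. It therefore equals one of these functions on a smaller open set, and hence everywhere. The staircase ratios are distinct, so at least $2^{n-2}$ functions are required.

## §3. A Short Formula Valid for All Horizons

It costs nothing to include discounting. Fix $1=a_0\ge a_1\ge\dots\ge0$ with finite sum $\bar a$. In this section we put
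$$T_\tau(\rho)=\sum_{t\ge0}a_t\,P_\rho(\tau>t),\qquad K(F)=\sup_\tau R_\tau(F),$$
with $R_\tau$ defined from $T_\tau$ as in (1). Then $1\le T_\tau\le\bar a$. The horizon $n$ corresponds to $a_t=1$ for $t<n$ and $a_t=0$ afterwards. Geometric weights give the Gittins index.

The plan is to confine the decisions of a rule to a parabolic band, and then to show that such rules have few essentially different functions $T_\tau$.

Fix $0<\lambda<1$ and $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. Put $A^2=8\log(1/\delta)$. Write
$$\lambda=\sin^2\psi,\qquad \rho=\sin^2\phi,\qquad s/t=\sin^2\hat\phi_t\quad(t=s+f),$$
with all angles in $[0,\pi/2]$. Note that $|\rho-\lambda|\le|\phi-\psi|$. Define
$$Z_t=\sqrt s\,\cos\psi-\sqrt f\,\sin\psi=\sqrt t\,\sin(\hat\phi_t-\psi),\qquad Z_0=0.$$

For $d=2^j\delta\le\pi/2$, $j\ge0$, call $\{\phi:d\le\phi-\psi\le2d\}$ an *upper shell* and $\{\phi:d\le\psi-\phi\le2d\}$ a *lower shell*. There are $O(\log(1/\delta))$ shells, and they cover all $\phi$ with $|\phi-\psi|\ge\delta$. To each shell attach the integer
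$$m=\lceil16A^2/d^2\rceil\le\delta^{-3}.$$

**Lemma 4.** *On an upper shell,*
$$\sum_{t\ge1}P_\rho(Z_t\le-A)\le\delta^6,\qquad\sum_{t\ge m}P_\rho(Z_t<A)\le\delta^6 .$$
*On a lower shell the same holds with $-Z_t$ in place of $Z_t$.*

**Proof:** The Hellinger affinity of the Bernoulli laws with angles $\phi$ and $\phi\pm y$ is $\cos y$. Their Kullback–Leibler divergence is therefore at least $-2\log\cos y\ge y^2$. Chernoff's bound gives, for either sign and $y>0$,
$$P_\rho\big(\pm(\hat\phi_t-\phi)\ge y\big)\le e^{-ty^2}.$$

Consider an upper shell. If $Z_t\le-A$, then $\hat\phi_t\le\phi-d-A/\sqrt t$. So the first sum is at most $\sum_{t\ge1}e^{-A^2-td^2}\le\delta^8/d^2\le\delta^6$.

If $t\ge m$ and $Z_t<A$, then $\sin(\hat\phi_t-\psi)<d/4$, whence $\hat\phi_t<\psi+d/2\le\phi-d/2$. So the second sum is at most $e^{-4A^2}(1+4/d^2)\le\delta^6$. Lower shells are symmetric. ∎

Call a rule *banded* if it continues whenever $Z_t\ge A$ and stops whenever $Z_t\le-A$. For any rule $\tau$, let $\tau'$ be the banded rule that uses the labels of $\tau$ where $|Z_t|<A$.

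**Lemma 5.** *On upper shells $T_{\tau'}\ge T_\tau-\delta\bar a$, and on lower shells $T_{\tau'}\le T_\tau+\delta$. If $\tau$ is a staircase, so is $\tau'$.*

**Proof:** We have $\tau'\ge\tau$ unless $Z_t\le-A$ for some $t$. Lemma 4 gives the first inequality.

Likewise $\tau'\le\tau$ unless $Z_t\ge A$ for some $t$. On a lower shell, therefore, $P_\rho(\tau'>t)\le P_\rho(\tau>t)+\delta^6$. Also $\tau'>t$ implies $Z_t>-A$, so
$$\sum_{t\ge m}P_\rho(\tau'>t)\le\delta^6. \tag{3}$$
Hence $T_{\tau'}\le T_\tau+(m+1)\delta^6\le T_\tau+\delta$.

Finally, $Z$ increases with $s$ and decreases with $f$, and $|Z|<A$ at $(0,0)$ and $(0,1)$. So $(S\cup\{Z\ge A\})\cap\{Z>-A\}$ is a staircase whenever $S$ is. ∎

**Lemma 6.** *The banded rules can be divided into $\exp\big(O(\log^3(1/\delta))\big)$ classes such that, within a class, the functions $T_\tau$ differ by at most $2\delta$ on lower shells and by at most $2\delta\bar a$ on upper shells. The implied constant is absolute. The classes depend on the weights only through the $a_t$ with $t<\delta^{-3}$.*

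**Proof:** Fix a shell and a banded rule. Put $p_t(\phi)=P_\rho(\tau>t)$ and
$$U=\frac1m\sum_{t<m}a_tp_t,\qquad V=p_m .$$
On a lower shell, (3) gives $|T_\tau-mU|\le\delta^6$. On an upper shell, the rule can stop after time $m$ only when $Z_t<A$. So $0\le p_m-p_t\le\delta^6$ for $t\ge m$, and
$$\Big|T_\tau-mU-V\sum_{t\ge m}a_t\Big|\le\delta^6\bar a .$$
Since $m\le\delta^{-3}$, it suffices to make the classes determine $U$ and $V$ within $\delta^4$ on every shell.

The function $p_t$ is a sum of terms $\sin^{2s}\phi\,\cos^{2f}\phi$ over some of the histories of length $t$. It is thus entire, and
$$|p_t(\phi)|\le\big(|\sin\phi|^2+|\cos\phi|^2\big)^t=\cosh^t(2\operatorname{Im}\phi)\le e^{2t(\operatorname{Im}\phi)^2}.$$
Write $\phi=\psi\pm\frac32d+dz$, choosing the sign so that the shell lies in $|z|\le\frac12$. On the disc $|z|\le1$, both $U$ and $V$ are bounded by
$$e^{2md^2}\le e^{32A^2+2d^2}\le\delta^{-257}.$$
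By Cauchy's estimate, their Taylor coefficients in $z$, which are real, obey the same bound.

Let $D=\lceil262\log_2(1/\delta)\rceil$. On the shell, the terms of degree greater than $D$ sum to at most $\delta^5$ in absolute value. Record the coefficients of degree at most $D$, each rounded down to a multiple of $\delta^5$. Two functions with the same record differ on the shell by at most $4\delta^5\le\delta^4$.

For one shell there are at most $(3\delta^{-262})^{2(D+1)}=\exp\big(O(\log^2(1/\delta))\big)$ possible records of the pair $U,V$. Put two rules in the same class when their records agree on all $O(\log(1/\delta))$ shells. ∎

Choose one rule from each class, taking a staircase whenever the class contains one. Call the resulting list $\mathcal L(\lambda,\delta)$. Given any rule $\tau$, let $\tau^*$ be the representative of the class of $\tau'$. Then $\tau^*$ is a staircase if $\tau$ is, and
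$$(\rho-\lambda)\big(T_{\tau^*}(\rho)-T_\tau(\rho)\big)\ge\begin{cases}-3\delta,&\rho\le\lambda-\delta,\\-3\delta\bar a,&\rho>\lambda-\delta.\end{cases} \tag{4}$$
On the shells this follows from Lemmas 5 and 6. Off the shells it follows from $|\rho-\lambda|<\delta$.

The factor $\bar a$ in (4) is harmful only if the prior has much mass above $\lambda-\delta$. In that case a straight boundary will suffice.

**Lemma 7.** *For $0<\sigma<1$, let $\tau_\sigma$ be the staircase that continues while $s\ge\sigma(s+f)$. Then $(\rho-\sigma)T_{\tau_\sigma}\ge-1$ for all $\rho$, and $T_{\tau_\sigma}\ge(\rho-\sigma)\bar a$.*

**Proof:** Let $Y_t$ be the number of successes in $t$ trials minus $\sigma t$. The rule stops when $Y_t$ first becomes negative, so Wald's identity gives
$$(\rho-\sigma)E_\rho\min(\tau_\sigma,k)=E_\rho Y_{\min(\tau_\sigma,k)}\ge-1 .$$

The running maximum of $Y$ rises by at most $1$ in a step. By reversing the order of the first $t$ trials, the probability that it rises at step $t$ equals $P_\rho(Y_1>0,\dots,Y_t>0)$, which is at most $P_\rho(\tau_\sigma\ge t)$. Hence
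$$k(\rho-\sigma)\le E_\rho\max_{0\le t\le k}Y_t\le E_\rho\min(\tau_\sigma,k).$$
Multiply both inequalities by $a_{k-1}-a_k$ and sum over $k\ge1$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for $0<\epsilon\le\frac12$.*

*(a) There is a list $\mathcal L_\epsilon$ of at most $\exp(C\log^3(1/\epsilon))$ staircases such that, for every horizon $n$ and every prior $F$,*
$$K_n(F)-\epsilon\le\max_{\tau\in\mathcal L_\epsilon}R_\tau(F)\le K_n(F).$$

*(b) For each sequence $1=a_0\ge a_1\ge\dots\ge0$ with finite sum, there is a list of at most $\exp(C\log^3(1/\epsilon))$ rules whose largest ratio is within $\epsilon$ of $K(F)$ for every prior $F$.*

**Proof:** We prove (b) first. Put $\eta=\epsilon/4$ and $\delta=\min(\delta_0,\eta^3/6)$. For every multiple $\lambda$ of $\eta$ in $(0,1)$, include in the list the rule $\tau_\lambda$ and all of $\mathcal L(\lambda,\delta)$. The list has the stated size.

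Let $F$ be a probability distribution. If $K(F)\le\epsilon$, any rule will do. Otherwise choose a multiple $\lambda$ of $\eta$ with $K(F)-2\eta\le\lambda<K(F)-\eta$. Put $\sigma=\lambda-2\eta$, so that $\sigma\ge K(F)-\epsilon>0$. Let $Q=\bar a\,F([\lambda-\eta,1])$.

*Case 1: $Q\ge\eta^{-2}$.* By Lemma 7,
$$\int(\rho-\sigma)T_{\tau_\sigma}\,dF\ge\eta^2Q-1\ge0 .$$
Hence $R_{\tau_\sigma}(F)\ge\sigma\ge K(F)-\epsilon$.

*Case 2: $Q<\eta^{-2}$.* Choose $\tau$ with $R_\tau(F)>\lambda+\eta$. Since $T_\tau\ge1$, we have $\int(\rho-\lambda)T_\tau\,dF\ge\eta$. By (4),
$$\int(\rho-\lambda)T_{\tau^*}\,dF\ge\eta-3\delta(1+Q)\ge\eta-6\delta\eta^{-2}\ge0 .$$
Hence $R_{\tau^*}(F)\ge\lambda\ge K(F)-\epsilon$. This proves (b).

For a finite horizon, Lemma 2 allows $\tau$ in Case 2 to be a staircase, so only the staircases in the list are needed. Moreover the list depends only on the weights $a_t$ with $t<\delta^{-3}$. The horizons $n=1,2,\dots$ give at most $\lceil\delta^{-3}\rceil$ such initial sequences. The union of the corresponding lists proves (a). ∎

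## §4. A Lower Bound for the Number of Terms

We now construct many priors, no two of which share a nearly optimal rule. All have break-even value $\frac12$, and all are nearly indifferent between stopping and continuing on the diagonal $s=f$. The ties are broken according to the sign of a Laplace transform, so we first need many Laplace transforms with different signs.

Throughout this section $q$ is an integer exceeding a sufficiently large absolute constant, $\delta=e^{-14q}$, and $n\ge\delta^{-28}$.

**Lemma 8.** *There is a family $\mathcal H$ of $2^{q^2(q-1)}$ continuous functions $h:[0,\infty)\to[-\frac12,\frac12]$ with the following property. For any two of them, there is a point $y\in[1,e^{q+1}]$ at which their Laplace transforms have opposite signs and absolute values at least $5\delta$.*

**Proof:** For $1\le j\le q^2$, choose a multiple $\xi_j$ of $2^{-q}$ in $[0,\frac12)$. Put $y_j=e^{(j+\xi_j)/q}$ and
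$$H(y)=\frac1{(1+y)^2}\prod_{j=1}^{q^2}\frac{y-y_j}{y+y_j}.$$
This real rational function has only negative poles and is $O(y^{-2})$ at infinity. It is therefore the Laplace transform of a real continuous function $h$. By Fourier inversion,
$$|h|\le\frac1{2\pi}\int_{-\infty}^\infty|H(i\omega)|\,d\omega=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\omega}{1+\omega^2}=\frac12 .$$

Suppose two choices have $\xi_j\ne\tilde\xi_j$, and take $y=\sqrt{y_j\tilde y_j}$. The $i$th factor of $H(y)$ equals $\tanh\big(\frac12\log(y/y_i)\big)$. For $i=j$, the two choices give factors of opposite signs and of absolute value at least $\tanh(2^{-q-2}/q)$. For $i\ne j$, they give factors of the same sign and of absolute value at least $\tanh(|i-j|/(4q))$. Now
$$\sum_{i\ge1}-\log\tanh\frac{i}{4q}\le4q\int_0^\infty-\log\tanh x\,dx=\frac{\pi^2q}2 .$$
Both transforms thus have absolute value at least
$$(1+e^{q+1})^{-2}\,e^{-\pi^2q}\tanh(2^{-q-2}/q).$$
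This exceeds $5\delta$ for large $q$, because $2+\pi^2+\log2<14$. ∎

For $v\in I=[\delta,1/\delta]$, define $u=u(v)>0$ by $1-u^2=e^{-\delta^4v}$. Then $\delta^3\le u\le\delta$. For $h\in\mathcal H$ put
$$r=\frac{1-u}{1+u},\qquad\beta=\frac1{1-r}+\frac{\delta^7h(v)}u,\qquad\ell_k=\int_Ih(v)(1-u^2)^k\,dv .$$
Here $1/(1-r)=(1+u)/(2u)$ and $|\delta^7h/u|\le u/4$, so $0<\beta\le1/u$. Define the prior $F_h$ by
$$\int G\,dF_h=\int_I\Big[G\Big(\frac{1-u}2\Big)+\frac\beta{nu}\,G\Big(\frac{1+u}2\Big)\Big]dv+\frac{G(1)}n+\alpha\,G(0),$$
where $\alpha\ge0$ will be chosen in Lemma 9.

Take $\sigma=\frac12$ and write $w(s,f)=2^{s+f+1}W(s,f)$. Call $x=s-f$ the *lead*. Let $P_\pm$ and $E_\pm$ refer to $\rho=(1\pm u)/2$. Apart from the atoms at $0$ and $1$, the quantity maximized in $w(s,f)$ is
$$\int_I(1+u)^s(1-u)^f\,B\,dv,\qquad B=\frac\beta nE_+\tau-u\,r^xE_-\tau . \tag{5}$$
The atom at $1$ contributes only when $f=0$, and then positively. The atom at $0$ contributes only when $s=0$.

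We shall use the function
$$\Psi(x)=\beta(1-r^x)-xr^x\quad(x\ge1),\qquad\Psi(x)=0\quad(x\le0).$$
For $x\ge1$,
$$\Psi(x)\ge\sum_{i=0}^{x-1}(r^i-r^x)-\frac u4\ge1-r-\frac u4\ge\frac{3u}4 . \tag{6}$$

**Lemma 9.** *The mass $\alpha$ can be chosen so that $K_n(F_h)=\frac12$. For $1\le k\le\delta^{-5}$,*
$$w(s,f)\ge\delta^5\quad\text{if }s>f,\ s+f\le2k,\qquad\qquad w(k,k)\ge\delta^7\ell_k-\delta^9 .$$

**Proof:** From a state with $t=s+f\le2k$, consider the rule $\theta$ that makes one trial and then continues while the lead is positive. By the gambler's ruin formulas,
$$P_+(\theta=\infty)=1-r^x,\quad uE_-\theta=x\qquad(x\ge1),$$
$$P_+(\theta=\infty)=u,\quad uE_-\theta=\frac{1+u}2\qquad(x=0).$$
Use $\tau=\min(\theta,n-t)$ in (5). Then $E_+\tau\ge(n-t)P_+(\theta=\infty)$ and $E_-\tau\le E_-\theta$.

If $x\ge1$, then (6) gives $B\ge\Psi(x)-\beta t/n\ge u/2$. Also $(1+u)^s(1-u)^f\ge(1-u^2)^k\ge e^{-v/\delta}$. Integrating only over $\delta\le v\le2\delta$, we obtain $w(s,f)\ge\frac12e^{-2}\delta^4\ge\delta^5$.

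If $x=0$, then
$$B\ge\Big(1-\frac tn\Big)\beta u-\frac{1+u}2\ge\delta^7h-\frac tn .$$
This gives the bound on $w(k,k)$, since $2k/(n\delta)\le\delta^9$.

At the origin the atom at $1$ contributes $1$. So for $\alpha=0$ we have $w(0,0)\ge1+\delta^7\ell_0>0$. As in Theorem 1, some $\alpha>0$ makes $w(0,0)=0$. ∎

**Lemma 10.** *For $1\le k\le\delta^{-5}$ there are numbers $\pi_0=1$ and $0\le\pi_j\le j^{-3/2}$ $(j\ge1)$ such that*
$$w(k,k)\le\delta^9+\delta^7\sum_{j\ge0}\pi_j\,\ell_{k+j}.$$

**Proof:** Let $\tau$ attain the maximum in $w(k,k)$. Let $x_t$ be the lead after $t$ further trials, so that $x_0=0$. Put $m=\lceil\delta^{-7}\rceil$ and $\bar\tau=\min(\tau,m)$.

We have $\Psi\ge0$ and $\beta-\Psi(x)\le(\beta+|x|)r^{x/2}$ for all integers $x$. Also
$$E_+r^{x_m/2}=(1-u^2)^{m/2}\le e^{-1/(2\delta)}.$$
Therefore
$$\frac\beta nE_+\tau\le\frac{\beta m}n+\beta P_+(\tau>m)\le\frac{\beta m}n+(\beta+m)e^{-1/(2\delta)}+E_+\Psi(x_{\bar\tau})\le\delta^{10}+E_+\Psi(x_{\bar\tau}).$$

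Direct calculation shows that, under $P_+$, the expected increment of $\Psi$ in one step from $x$ is $ur^x$ for $x\ge1$, is $u+\delta^7h$ for $x=0$, and is $0$ for $x<0$. The likelihood ratio of $P_-$ to $P_+$ after $t$ trials is $r^{x_t}$, so
$$uE_-\tau\ge E_+\sum_{t<\bar\tau}ur^{x_t}.$$
Combining these facts, we get
$$B\le\delta^{10}+E_+\sum_{t<\bar\tau}\Big(\delta^7h\,\mathbf 1\{x_t=0\}-ur^{x_t}\,\mathbf 1\{x_t<0\}\Big). \tag{7}$$

Let $\zeta$ be the first time the lead is negative. If $\zeta<\bar\tau$, the term $t=\zeta$ in (7) is at most $-u$. From each visit to $0$, the lead escapes forever with $P_+$-probability $u$, so the conditional expected number of later visits is at most $1/u$. The later terms thus have conditional expected sum at most $\delta^7|h|/u\le u$. We may therefore drop all terms with $t\ge\zeta$.

Let $\pi_j$ be the probability, for a fair coin, that $x_{2j}=0$ and $2j<\min(\bar\tau,\zeta)$. The same event has $P_+$-probability $\pi_j(1-u^2)^j$. Hence
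$$B\le\delta^{10}+\delta^7h\sum_j\pi_j(1-u^2)^j .$$
The $\pi_j$ do not depend on $v$, and $\pi_0=1$. Counting nonnegative paths gives $\pi_j\le\frac1{j+1}\binom{2j}j4^{-j}\le j^{-3/2}$ for $j\ge1$. Multiply the bound on $B$ by $(1-u^2)^k$ and integrate over $I$. ∎

**Lemma 11.** *If $h,\tilde h\in\mathcal H$ are distinct, then every rule $\tau$ satisfies*
$$\int(2\rho-1)T_\tau\,dF_h+\int(2\rho-1)T_\tau\,dF_{\tilde h}\le-\delta^{16}.$$

**Proof:** Take $y$ from Lemma 8, and name the two functions so that their transforms satisfy $H(y)\ge5\delta$ and $\tilde H(y)\le-5\delta$. Put $k=\lceil\delta^{-4}y\rceil\le\delta^{-5}$.

For $i\ge k$ we have $\delta^4i\ge1$. So $|\ell_i|\le\frac12$, and the restriction of the integral to $I$ gives $|\ell_i-H(\delta^4i)|\le\delta$. The derivative of $H$ is at most $\frac12$ in absolute value on $[1,\infty)$. Hence $|\ell_i-H(y)|\le2\delta$ for $k\le i\le k+\delta^{-3}$. The same estimates hold for $\tilde h$. Thus
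$$\ell_k\ge3\delta,\qquad\tilde\ell_{k+j}\le-3\delta\quad(0\le j\le\delta^{-3}).$$
Lemmas 9 and 10 now give
$$w(k,k)\ge\delta^8,\qquad\tilde w(k,k)\le\delta^9+\delta^7\Big(-3\delta+\frac12\sum_{j>\delta^{-3}}j^{-3/2}\Big)\le-\delta^8 .$$

Consider the histories of length $2k$ whose lead is positive at times $1,\dots,2k-1$ and zero at time $2k$. For a fair coin their total probability is
$$\frac1{2(2k-1)}\binom{2k}k4^{-k}\ge\frac{k^{-3/2}}8\ge\delta^8 .$$
Along each of them, one of two things happens:

- The rule stops at some time $t\le2k$. It then incurs a loss of at least $2^{-t-1}\delta^8$ under $F_h$.
- The rule continues at time $t=2k$. It then incurs a loss of at least $2^{-t-1}\delta^8$ under $F_{\tilde h}$.

The extensions of a history of length $t$ have total fair-coin probability at most $2^{-t}$. So the losses under the two priors add up to at least $\frac12\delta^{16}$. Since $W(0,0)=0$ for both priors, Lemma 1 gives the result. ∎

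**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that, whenever $\epsilon>0$ and $\min(n,1/\epsilon)\ge n_0$,*
$$N(n,\epsilon)\ge\exp\big(c\log^3\min(n,1/\epsilon)\big).$$
*In particular, $\log N(n,\epsilon)$ lies between two positive constant multiples of $\log^3(1/\epsilon)$ whenever $n\ge1/\epsilon\ge n_0$.*

**Proof:** Let $q$ be the largest integer with $e^{392q}\le\min(n,1/\epsilon)$. Then $n\ge\delta^{-28}$ and $\epsilon\le\delta^{28}$.

Suppose a rule satisfies $R_\tau(F_h)\ge\frac12-\epsilon$, that is,
$$\int(2\rho-1+2\epsilon)T_\tau\,dF_h\ge0. \tag{8}$$
Since $T_\tau\le n$,
$$\int_{\rho>1/2}T_\tau\,dF_h\le1+\int_I\frac\beta u\,dv\le2\delta^{-7}.$$
On the rest of the support, $2\rho-1+2\epsilon\le-\delta^3/2$. So (8) forces $\int_{\rho<1/2}T_\tau\,dF_h\le8\delta^{-10}$. Thus $\int T_\tau\,dF_h\le\delta^{-11}$, and (8) yields
$$\int(2\rho-1)T_\tau\,dF_h\ge-2\epsilon\delta^{-11}\ge-2\delta^{17}.$$

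By Lemma 11, one rule cannot satisfy this for two members of $\mathcal H$. Every $F_h$ has break-even value $\frac12$, so
$$N(n,\epsilon)\ge|\mathcal H|=2^{q^2(q-1)}.$$
This is the first assertion. The second follows from it and Theorem 2. ∎

The lower bounds in Theorems 1 and 3 also hold for lists of randomized rules. The function $T_\tau$ of such a rule is an average of those of nonrandomized rules, and the estimates obtained from Lemma 1 survive averaging.

Theorems 2 and 3 determine the order of $\log N(n,\epsilon)$ when $n$ is at least a fixed positive power of $1/\epsilon$, and Theorem 1 treats $\epsilon=0$. The transition between the two cases, where $\epsilon$ is positive but smaller than every power of $1/n$, is left open.
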